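# Undamped Jacobi and Gauss-Seidel Iteration for Ergodic Cost Markov Games Can Take Triply Exponential Time

Claude

*Autonomous unpublished manuscript*

Abstract— **We study undamped relative value iteration for finite zero-sum Markov games with randomized controls. Kushner's proofs give geometric convergence of its Jacobi and Gauss-Seidel forms under mixing conditions on all time-varying control sequences. We determine how slow convergence can be without them. For each $\delta>0$ and all large $N$ we construct an $N$-state game that is unichain and aperiodic under all stationary controls and has simultaneous moves at one state only. The Jacobi procedure converges from every initial vector, but from one of them its error after $n$ steps is at least $n^{-1/E}$, where $\log_2\log_2E\ge(1-\delta)N$. The same happens to the Gauss-Seidel procedure in a particular ordering, with $1/2-\delta$ in place of $1-\delta$, in a game that satisfies Kushner's condition for the Jacobi procedure. An upper bound shows that, among games with two control values and $N$-bit data for which the procedure converges globally, the worst time to reduce the error from 1 to 1/2 is $2^{2^{2^{(1+o(1))N}}}$ for either procedure.**

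Key words. Stochastic games, ergodic cost, relative value iteration, Gauss-Seidel procedure, lower bounds

## I. Introduction

Let the states of a zero-sum Markov game be $1,\dots,N$. In state $i$ the minimizer picks $u_i$ and the maximizer picks $v_i$, each from a finite set. The cost is $k_i(u_i,v_i)$, and the next state is $j$ with probability $p_{ij}(u_i,v_i)$. The criterion is the average cost per unit time. Controls may be randomized, and val denotes the value of a matrix game in $u_i,v_i$. The Jacobi operator $T$ and the Gauss-Seidel operator $G$ are

$$T_i(x)=\operatorname{val}\Big[\sum_jp_{ij}x_j+k_i\Big],\qquad G_i(x)=\operatorname{val}\Big[\sum_{j<i}p_{ij}G_j(x)+\sum_{j\ge i}p_{ij}x_j+k_i\Big].\tag{1.1}$$

Let $\mathbf e$ be the vector of ones and $j_0$ a reference state. With $S=T$ or $S=G$, the procedures of Kushner [9], which adapt that of White [14], are

$$w^n=W^n-W^n_{j_0}\mathbf e,\qquad W^{n+1}=S(w^n).\tag{1.2}$$

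Both operators are monotone and commute with the addition of constants. Thus, if $x^n=S^n(W^0)$, then $w^n=x^n-x^n_{j_0}\mathbf e$, and the estimate of the value is $W^n_{j_0}=x^n_{j_0}-x^{n-1}_{j_0}$. Errors are measured by $\|x\|=\max_ix_i-\min_ix_i$. A procedure is *globally convergent* if $w^n$ tends to the same limit $\bar w$ for every $W^0$.

When the controls are frozen at $u,v$, the operators $T$ and $G$ are affine, with stochastic matrices $P(u,v)$ and $Q(u,v)$. Call such a matrix *ergodic* if it has one recurrent class and that class is aperiodic. Transient states are allowed. For the Jacobi procedure, [9] assumes that there are $\epsilon>0$ and $m\le N$ with

$$\big[P(u^1,v^1)\cdots P(u^m,v^m)\big]_{ij_0}\ge\epsilon\quad\text{for all $i$ and all control sequences.}\tag{1.3}$$

For the Gauss-Seidel procedure it assumes in addition the analog of (1.3) for $Q$, with $m$ unrestricted.

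With one player, ergodicity under each stationary control is enough for the Jacobi procedure [10], and convergence is geometric whenever it occurs [11]. One might hope that (1.3) and its analog serve only to exclude oscillation, and that a procedure which does converge has a reasonable rate. We show that this is false for games. The convergence can be algebraic, with a doubly exponentially small exponent.

Section II constructs a slowly converging scalar recursion. Section III realizes it as the Jacobi procedure of a game in which every $P(u,v)$ is ergodic. It is then realized as the Gauss-Seidel procedure of a game in which (1.3) holds and every $Q(u,v)$ is ergodic. In that game the Jacobi procedure halves the error in $O(N^3)$ steps, and one Gauss-Seidel ordering is exact after one sweep. Another ordering converges globally but needs triply exponentially many sweeps. Section IV gives the matching upper bound.

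Successive approximations for ergodic cost games were studied earlier in [5], [13]. Akian, Gaubert, Naepels and Terver [2] proved that a damped procedure converges geometrically on unichain games, with a time constant singly exponential in $N$. The strongest published lower bound for value iteration that we know is that of Hansen, Ibsen-Jensen and Miltersen [7]. It is doubly exponential in $N$, and is of the right order for the reachability games that they treat.

Two ideas in the construction come from earlier work. The use of small matrix games to square a small quantity repeatedly underlies [7], [8], where each squaring takes a new state. Enciso and Just [4] obtained periods $c^N$, for any $c<2$, in monotone Boolean networks by running a counter on a long coded tape. Here such a counter makes a single state do exponentially many squarings. Most of the work goes into securing ergodicity under all stationary controls and convergence from all initial vectors, including those that encode no computation. The set maps in Section IV are local versions of the Boolean maps in [1].

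## II. A Slowly Converging Recursion

The recursion keeps a counter on a tape written with a high and a low level. The tape also holds one real number, the register. At each overflow of the counter the register is set to the high level. Its height above the low level is then roughly squared at every step of the counter. At the next overflow the tape is valid only if the register is exactly at the low level. It never is, so the two levels must merge. The discrepancy is so small that they merge very slowly.

**The counter.** Fix $K\ge2$. A *symbol* is a pair $\sigma=(\ell,c)$, with label $\ell\in\{0,1,*\}$ and digit $c\in\{0,\dots,K\}$. A string of symbols is *admissible* if no two adjacent labels are both 0 or both 1. A configuration $(\sigma_i)_{i\in\mathbb Z}$ evolves by keeping its labels and replacing its digits by

$$c_i'=(c_i\bmod K)+I_{\{\ell_{i-1}=*\ \text{or}\ c_{i-1}=K\}}.\tag{2.1}$$

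The indicator is the carry. A digit equals $K$ just after every $K$th carry that it receives, and at no other positive time. Induction along the cells gives two facts.

- A cell with a $*$ somewhere to its left has digit $K$ infinitely often.
- Consider $B$ cells preceded by a $*$, of which only the last is labeled $*$. They evolve autonomously, so they have a periodic run. In such a run the last digit equals $K$ exactly once every $K^B$ steps.

**Coding the symbols.** Let $q$ be a large prime. Each symbol is written on a block with positions $0,\dots,q-1$. Put $g=\lceil\sqrt q\rceil$ and define the disjoint marker sets

$$M_0=\{0,\dots,2g-1\}\cup\{2g+2\},\qquad M_1=\big(g\mathbb Z\cap[2g,q-1]\big)\cup\{2g+1,\,2g+3,\,q-2,\,q-1\}.$$

With addition modulo $q$,

$$|(M_0+j)\cap M_1|\ge2\quad\text{for all }j\not\equiv0.\tag{2.2}$$

Indeed, the intersection contains $2g,2g+3$ if $j=1$, and $q-1,2g+1$ if $j=-1$. It contains $2g,2g+1$ if $2\le j\le2g$, and $q-2,q-1$ if $-2g\le j\le-2$. In the remaining cases it contains two multiples of $g$.

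Reserve one further position $\rho$ for the register, and let $U$ be the set of remaining positions. Then $|U|=q-O(\sqrt q)$. As in Graham and Sloane [6], at least $2^{|U|}/q^2$ subsets of $U$ of size $\lfloor|U|/2\rfloor$ have the same sum modulo $q$. No two of them differ by a single exchange. Hence we can take $\log_2K=q-O(\sqrt q)$ and assign sets $C_\sigma\subset U$ to the symbols so that

$$|C_\sigma\setminus C_{\sigma'}|\ge2\quad\text{for }\sigma\ne\sigma'.\tag{2.3}$$

The high positions of $\sigma$ are $H_\sigma=M_1\cup C_\sigma$. Its low positions are $L_\sigma=M_0\cup(U\setminus C_\sigma)$, *together with $\rho$ when $\sigma=(*,K)$*.

**The local rule.** Let $J=\{-2q,\dots,2q\}$. A *pattern* $\alpha$ consists of a phase $\phi\in\{0,\dots,q-1\}$ and an admissible triple $\sigma_{-1},\sigma_0,\sigma_1$. The block of $\sigma_i$ starts at $iq-\phi$, so the three blocks lie in $J$ and cover $[-q,q]$. Let $H_\alpha,L_\alpha\subset J$ be their high and low positions.

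A *close pair* is a set $\omega=\{j,j'\}\subset J$ with $0<|j-j'|<q$. For $x\in\mathbb R^J$ write $x_\omega=(x_j+x_{j'})/2$.

With the maximizer choosing the row, define

$$h(X,Y)=\operatorname{val}\begin{pmatrix}Y&X\\X-1&Y\end{pmatrix}.$$

This function is continuous and nondecreasing, and $h(X,X)=X$. For $Y>X$ there is no pure saddle point, and the usual formula for a $2\times2$ game gives

$$h(X,X+y/2)=X+\chi(y),\qquad\chi(y)=\frac{y^2}{4(1+y)},\quad y\ge0.\tag{2.4}$$

Each pattern has an output $f_\alpha(x)$. Let $\omega_0$ be the pair of positions $0,1\in M_0$ of its middle block, and $\omega_1$ the pair of positions $q-2,q-1\in M_1$ of that block. Let $\sigma'$ be the successor of $\sigma_0$ under (2.1).

- If $\phi\ne\rho$, then $f_\alpha=x_{\omega_1}$ when $\phi\in H_{\sigma'}$, and $f_\alpha=x_{\omega_0}$ otherwise.
- If $\phi=\rho$ and the label of $\sigma_0$ is not $*$, then $f_\alpha=x_{\omega_0}$.
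- If $\phi=\rho$ and $\sigma_0=(*,K)$, then $f_\alpha=x_{\omega_1}$.
- If $\phi=\rho$ and $\sigma_0=(*,c)$ with $c<K$, then $f_\alpha=h(x_{\{-\rho,1-\rho\}},x_{\{-\rho,0\}})$.

The last expression is the same for all patterns that use it. With $\omega$ ranging over close pairs, set

$$\Phi(x)=\frac12\max_\alpha\min\Big\{f_\alpha(x),\min_{\omega\subset H_\alpha}x_\omega\Big\}+\frac12\min_\alpha\max\Big\{f_\alpha(x),\max_{\omega\subset L_\alpha}x_\omega\Big\}.\tag{2.5}$$

Then $\Phi$ is continuous and nondecreasing, and $\min_jx_j\le\Phi(x)\le\max_jx_j$.

**Lemma 2.1.** *Let $y^-<y^+$ and $x\in[y^-,y^+]^J$.*

*(i) If $x=y^+$ on $H_\alpha$ and $x=y^-$ on $L_\alpha$, then $\Phi(x)=f_\alpha(x)$.*

*(ii) If $\Phi(x)=y^+$, then $x=y^+$ on some $H_\alpha$. If $\Phi(x)=y^-$, then $x=y^-$ on some $L_\alpha$.*

**Proof.** For distinct patterns $\alpha,\beta$, the set $H_\beta\cap L_\alpha$ contains a close pair. If the phases differ, apply (2.2) on $[0,q-1]$. Otherwise apply (2.3) in a block where the symbols differ. So, in (i), each $\beta\ne\alpha$ contributes $y^-$ to the outer maximum in (2.5) and $y^+$ to the outer minimum. The pattern $\alpha$ contributes $f_\alpha(x)$ to both.

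If $\Phi(x)=y^+$, the outer maximum equals $y^+$. Thus, for some $\alpha$, we have $x_\omega=y^+$ for all close pairs in $H_\alpha$, and these pairs cover $H_\alpha$. The other case is symmetric. ■

**The recursion.** Put $R=(q-1)!$. Take a large integer $B\equiv1\pmod R$, and let

$$d=Bq,\qquad d_j=d-jR\quad(j\in J),\qquad\Lambda=d+2qR.$$

Then $B$ is odd and $\gcd(d,R)=1$. Moreover,

$$\gcd(d_j,d_{j'})=1\quad\text{for every close pair }\{j,j'\}.\tag{2.6}$$

To see this, note that a common prime factor divides $(j-j')R$. It is therefore less than $q$, so it divides $R$ and then $d$, which is impossible.

The recursion is

$$s(t)=\Phi\big((s(t-d_j))_{j\in J}\big).\tag{2.7}$$

In terms of the array $z(r,k)=s(rd+kR)$, whose rows are indexed by $r$, we have

$$z(r+1,k)=\Phi\big((z(r,k+j))_{j\in J}\big),\qquad z(r+R,k)=z(r,k+d).\tag{2.8}$$

**Lemma 2.2.** *Every sequence that satisfies (2.7) for all large $t$ converges.*

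**Proof.** The maximum of $s$ over $\Lambda$ consecutive times is eventually nonincreasing, and the minimum is eventually nondecreasing. Let their limits be $y^+$ and $y^-$, and suppose that $y^-<y^+$. Pass to a pointwise limit of time shifts. This gives a solution on all of $\mathbb Z$, with values in $[y^-,y^+]$, that attains both levels in every $\Lambda$ consecutive times. We show that no such solution exists.

*Step 1: any $q$ consecutive entries of a row of $z$ include both levels.* Suppose that row $r$ has no $y^+$ on an interval $I$ of at least $q$ points. If $k$ is in $I$ or adjacent to it, then $[k-q,k+q]$ contains $q$ consecutive points of $I$. Because of the markers, these points meet $k+H_\alpha$ for every $\alpha$. By Lemma 2.1(ii), $z(r+1,k)<y^+$.

The interval thus grows from row to row. In all sufficiently late rows there is no $y^+$ in the columns $0,\dots,d-1$. Since $\gcd(d,R)=1$, this means that $s(t)<y^+$ for all large $t$, a contradiction. The same argument applies to $y^-$.

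*Step 2: each row encodes an admissible configuration.* By this we mean that the row splits into blocks carrying admissible symbols $\sigma_i$, with entries $y^+$ on $H_{\sigma_i}$ and $y^-$ on $L_{\sigma_i}$.

Fix $r$. For each $k$ with $z(r+1,k)=y^+$, Lemma 2.1(ii) supplies a pattern, centered at $k$, whose high positions in row $r$ hold $y^+$. For each $k$ with $z(r+1,k)=y^-$, it supplies one whose low positions hold $y^-$.

Two patterns of opposite kinds with centers at most $q$ apart overlap in at least $q$ consecutive positions. By (2.2), their block boundaries agree modulo $q$. By Step 1, any interval of $q+1$ points contains centers of both kinds, and two successive such intervals share a center. So all the patterns use a single division into blocks.

Each block contains a center of each kind. The two corresponding patterns occupy the same three blocks, and by (2.3) they have the same symbols. This proves the claim.

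*Step 3: the register gives a contradiction.* By (2.2) and (2.3), the marker and code entries of a row determine its blocks and symbols. By Lemma 2.1(i), successive rows therefore encode a run of (2.1), on the same blocks.

The labels do not depend on $r$, so by (2.8) they have period $B$ in space. Since $B$ is odd, admissibility forces a $*$ in every period. Hence a cell labeled $*$ has digit $K$ in infinitely many rows $r\ge0$.

Let $y^-+y_r$ be the register entry of that cell in row $r$. If its digit is $K$, then $y_r=0$, because $\rho\in L_{(*,K)}$, and $y_{r+1}=y^+-y^->0$. In all other rows $y_{r+1}=\chi(y_r)$ by (2.4), which preserves positivity. So $y_r>0$ in the next row where the digit is $K$, a contradiction. ■

For the slow solution, define

$$\mu=K^B,\qquad E=2^{\mu-1}-1.\tag{2.9}$$

**Lemma 2.3.** *There are values $s(t)\in\{0,1\}$, $t\le0$, whose continuation by (2.7) has the following property. For every $n\ge1$ and $t\le n$,*

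$$s(t)=1\ \text{ if }t\equiv1\pmod q,\qquad s(t)\le1-n^{-1/E}\ \text{ if }t\equiv0\pmod q.$$

**Proof.** Label the cells $0,\dots,B-2$ alternately 0 and 1, and label cell $B-1$ with $*$. Take a periodic run $\sigma_i(r)$, $r\in\mathbb Z$, in which cell 0 always receives a carry. Extend it to all cells by $\sigma_{i+B}(r)=\sigma_i(r+R)$. Each group of $B$ cells is preceded by a $*$, so this is an admissible run of (2.1).

Every integer has the form $t=rd+(iq+\phi)R$ with $0\le\phi<q$. The pair $(r,i)$ is unique up to multiples of $(R,-B)$, so $t$ determines $\phi$ and $\sigma_i(r)$. Call $t$ *high* if $\phi\in H_{\sigma_i(r)}$, and *low* if $\phi\in L_{\sigma_i(r)}$. By Wilson's theorem, $t\equiv-\phi\pmod q$. Thus all $t\equiv1$ are high and all $t\equiv0$ are low.

The times with $\phi=\rho$ and label $*$ form one residue class modulo $d$. The low times among them form a progression $t_k=t_0+k\mu d$. Shift the run so that $-d<t_0\le0$. For $t\le0$, put $s(t)=1$ if $t$ is high and $s(t)=0$ otherwise. The continuation stays in $[0,1]$.

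Let $\chi^{(\nu)}$ be the $\nu$-fold iterate of $\chi$. Define a positive decreasing sequence by $a_0=1$ and $a_{k+1}=a_k-\chi^{(\mu-1)}(a_k)$. We claim that, for all $k\ge0$,

$$\begin{aligned}s(t)&=1&&\text{for high }t,\\ s(t)&\le1-a_k&&\text{for low }t<t_{k+1},\\ s(t_k+\nu d)&\le1-a_k+\chi^{(\nu-1)}(a_k)&&\text{for }1\le\nu\le\mu.\end{aligned}\tag{2.10}$$

The proof is by induction on time. Let $t\ge1$ and $t_k<t\le t_{k+1}$. Put $x=(s(t-d_j))_{j\in J}$, and let $\alpha$ be the pattern that the run prescribes for this window. By the induction hypothesis, $x=1$ on $H_\alpha$ and $x\le1-a_k$ on $L_\alpha$.

First lower $x$ to zero on $L_\alpha$. Monotonicity and Lemma 2.1(i) give $s(t)=1$ if $t$ is high.

Next raise $x$ to $x'_j=\max\{x_j,1-a_k\}$. Lemma 2.1(i), with levels $1-a_k$ and 1, gives $s(t)\le f_\alpha(x')$. If $t$ is low and $t\ne t_{k+1}$, this bound is $1-a_k$. If $t=t_k+\nu d$ with $\nu\ge2$, then (2.4) and the bound on $x_0=s(t-d)$ give the third line of (2.10). That line is trivial for $\nu=1$. For $\nu=\mu$ it says that $s(t_{k+1})\le1-a_{k+1}$, as the second line requires. This proves (2.10).

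Since $\chi(y)/4\le(y/4)^2$, we have $a_{k+1}\ge a_k[1-(a_k/4)^E]$. Bernoulli's inequality and $E4^{-E}\le1/4$ give

$$a_{k+1}^{-E}\le a_k^{-E}\big[1+2E(a_k/4)^E\big]\le a_k^{-E}+1.$$

Hence $a_{n-1}\ge n^{-1/E}$. Since $t_n>n$, the lemma follows from (2.10) with $k=n-1$. ■

## III. Lower Bounds for the Ergodic Cost Problem

**The Jacobi procedure.** The function (2.5) is computed by an acyclic circuit whose size depends only on $q$. Its gates are binary maxima, minima and averages, and a single gate $h$. Insert identity gates so that every path from the output gate $o$ to an input has the same length $\Delta$.

Make each gate a state, from which the process moves to one of the gate's arguments. The maximizer chooses at a maximum, the minimizer at a minimum, and a fair coin at an average. At the gate $h(X,Y)$, the maximizer picks a row and the minimizer a column. The process moves to $Y$ if the two indices agree and to $X$ otherwise. The cost is $-1$ for row 2 and column 1. All other costs in the game are zero.

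Add a line of states $\lambda_1,\dots,\lambda_{\Lambda-\Delta}$, where $\lambda_i$ moves to $\lambda_{i-1}$ and $\lambda_0=o$. Identify input $j$ of the circuit with $\lambda_{d_j-\Delta}$. Take $j_0=o$.

**Theorem 3.1.** *Let $\delta>0$. There is a prime $q$ such that, for every sufficiently large $N$, some $N$-state game has the following properties.*

*(a) Each player has at most two control values at each state, and there is only one state where both have a choice. The transition probabilities lie in $\{0,1/2,1\}$ and the costs in $\{0,-1\}$. The value is zero, and every $P(u,v)$ is ergodic.*

*(b) The Jacobi procedure satisfies $w^n\to0$ and $W^n_{j_0}\to0$ for every $W^0$.*

*(c) There are $W^0\in[0,1]^N$ and $E$, with $\log_2\log_2E\ge(1-\delta)N$, such that*

$$\|w^n\|\ge n^{-1/E}\ \text{ for all }n\ge1,\qquad W^n_{j_0}\ge n^{-1/E}\ \text{ for all }n\equiv1\pmod q.\tag{3.1}$$

**Proof.** Fix $q$ with $\log_2K>(1-\delta)q$. The game above has $Bq+O(1)$ states. Take the largest $B\equiv1\pmod R$ for which it has at most $N$, and pad it with states that move to $o$. Then $Bq=N-O(1)$, and (2.9) gives the bound on $E$.

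Since $T(0)=0$, the value is zero. Under any controls, $o$ is reached from every state within $\Lambda$ steps. Every path through the circuit passes through a gate $x_\omega$, for some close pair $\omega=\{j,j'\}$. So, under any stationary controls, there is such a pair for which $d_j$ and $d_{j'}$ are both possible return times to $o$. By (2.6), the chain is aperiodic. This proves (a).

Let $x^t=T^t(W^0)$ and $s(t)=x^t_o$. For large $t$ we have $x^t_{\lambda_i}=s(t-i)$, and $s$ satisfies (2.7). By Lemma 2.2, $s$ converges. Every other component lies between the minimum and maximum of the preceding $\Lambda$ values of $s$, so it has the same limit. This proves (b).

Now take $s$ from Lemma 2.3. For $t\le0$, put $x_o^t=s(t)$ and $x_i^t=T_i(x^{t-1})$ for $i\ne o$. This is well defined because every cycle passes through $o$. With $W^0=x^0$ we get $x_o^t=s(t)$ for all $t$. At time $n$ the line holds at least $q$ consecutive values of $s$, and $W^n_{j_0}=s(n)-s(n-1)$. Lemma 2.3 now gives (3.1). ■

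**The Gauss-Seidel procedure.** We next add a random delay, which makes the chain mix but has no effect on a sweep. Start from the game before padding. Separate $\lambda_0$ from $o$, and join them by a ladder of states $\xi_1=o,\xi_2,\dots,\xi_V=\lambda_0$. For $i\ge2$, state $\xi_i$ moves to $\xi_1$ with probability $1/V$ and to $\xi_{i-1}$ otherwise, at no cost.

Order the states as follows: first $\xi_1,\dots,\xi_{V-1}$, then any padding states, then the remaining gates by increasing distance from $o$, and finally $\lambda_{\Lambda-\Delta},\dots,\lambda_0$.

**Theorem 3.2.** *Let $\delta>0$ and let $\kappa\ge1$ be an integer. For every sufficiently large $N$ there is an $N$-state game with value zero, at most two control values per player and state, and only one state where both have a choice, such that the following hold.*

*(a) Inequality (1.3) holds with $m\le\kappa N$ and $\epsilon=(3N)^{-\kappa-1}$. The Jacobi procedure halves its error every $O(N^{\kappa+2})$ steps.*

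*(b) In one ordering, every $Q(u,v)$ is ergodic, and the Gauss-Seidel procedure satisfies $w^n\to0$ and $W^n_{j_0}\to0$ for every $W^0$. For some $W^0\in[0,1]^N$ it satisfies (3.1), where $q$ is independent of $N$ and*

$$\log_2\log_2E\ge\Big(\frac{\kappa}{\kappa+1}-\delta\Big)N.$$

*(c) In another ordering, it gives $w^1=0$ for every $W^0$.*

**Proof.** Put $A=\lceil(\Lambda+1)/\kappa\rceil$ and $V=A+4qR+2$. Choose $q$, $B$ and the padding as before. Now $N=(1+1/\kappa)Bq+O(1)$, which gives the bound on $E$.

In the ordering above, the circuit and the states $\lambda_i$, $i\ge1$, use only old values. The states $\xi_2,\dots,\xi_V$ use only new values, and all of them receive the new value of $o$. So do the padding states. Thus one sweep makes any vector constant on the ladder. On such vectors, a sweep acts on the circuit and the line as the Jacobi step of Theorem 3.1.

For the same reason, $Q(u,v)$ is a transition matrix of that earlier game, with $\lambda_0$ in the role of $o$ and some transient states added. Part (b) follows, the slow initial vector being extended by the value $s(0)$.

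For (c), put $o$ first, and put every other state after all the states to which it can move. One sweep then gives every state the new value of $o$.

It remains to prove (a). Whatever the controls, the following three statements hold.

- From any state, $\lambda_0$ is reached within $\Lambda+1$ steps with probability at least $1/V$.
- A passage from $o$ to $\lambda_0$ takes between $\Lambda-4qR$ and $\Lambda$ steps.
- A passage from $\lambda_0$ to $o$ has each of the lengths $1,\dots,V-1$ with probability at least $(1-1/V)^{V-2}/V\ge1/(3V)$.

Let $\theta_\nu$ be the time of the $\nu$th visit to $\lambda_0$, and put $g_\nu=\nu(\Lambda+1)-\theta_\nu$. Consider the event that $\theta_1\le\Lambda+1$ and that, for each $\nu\le\kappa$, the $\nu$th passage down the ladder takes $1+\min\{g_\nu,V-2\}$ steps. On this event $0\le g_1\le\kappa A$ and

$$0\le g_{\nu+1}\le\max\{g_\nu-(V-2),0\}+4qR.$$

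The prescribed lengths are therefore feasible, and the event has probability at least $(3V)^{-\kappa-1}\ge\epsilon$. By induction, $g_\nu\le(\kappa-\nu+1)A+4qR$ for $\nu\le\kappa$. In particular $g_\kappa\le V-2$, so the process is at $o$ at time $m=\kappa(\Lambda+1)+1$. Since $N\ge\Lambda+2$, we have $m\le\kappa N$.

Finally, compare the optimal controls for $x$ with those for 0, as in [9]. Since $T(0)=0$, this bounds $T^m(x)$ above and below by products of the form in (1.3), applied to $x$. Hence $\|T^m(x)\|\le(1-\epsilon)\|x\|$. ■

**Discussion.** For $\kappa=1$, the game satisfies (1.3) exactly as stated in [9]. Its analog for $Q$, condition (3.10) of [9], holds along each constant control sequence with $\lambda_0$ as reference state. It cannot hold along all sequences, since the convergence is not geometric. So that condition cannot be restricted to constant sequences without losing the rate, even when (1.3) holds and global convergence is known.

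A separate caution applies to [9, Theorem 3.2]: the Gauss-Seidel limit of $W^n_{j_0}$ need not be the value. For two uncontrolled states with $p_{ij}=1/2$ and $k_i=1$, the value is 1 and the limit is $4/3$. In our examples the limit is correct.

## IV. The Upper Bound

We use two known results. The first is due to Shapley and Snow [12]. Every matrix has a square submatrix, with nonzero sum of cofactors, such that the value of the game is the determinant of that submatrix divided by that sum.

The second is quantifier elimination [3, Theorem 14.16]. Consider an existential formula with one free and $k$ quantified real variables. Suppose that its polynomials have degree at most $r$, where $r\ge2$, and integer coefficients of at most $\tau$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of $\tau r^{O(k)}$ bits.

**Theorem 4.1.** *Let each player have at most $b\ge2$ control values per state, and let the procedure be globally convergent. Put $D=b^{2^N}$ for the Jacobi procedure and $D=b^{N2^N}$ for the Gauss-Seidel procedure. There is $c\in(0,1]$ such that, for every $W^0$, the errors $e_n=\|w^n-\bar w\|$ satisfy*

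$$e_{n+2^N}\le e_n-\big(c\min\{e_n/2,1\}\big)^D.\tag{4.1}$$

*In particular, $e_n=O(n^{-1/(D-1)})$. If the data are fractions with a common denominator, and all the integers involved have at most $\tau$ bits, then one can take $\log_2(1/c)\le\tau(b+1)^{O(Nb)}$.*

**Proof.** By continuity, $S(\bar w)=\bar w+\gamma\mathbf e$ for some $\gamma$. Put $F(x)=S(\bar w+x)-\bar w-\gamma\mathbf e$. Then $F(0)=0$ and $e_n=\|F^n(w^0-\bar w)\|$. These errors are nonincreasing, and $\|F^n(x)\|\to0$ for all $x$.

In the Jacobi case, call $F$ itself *elementary*. In the Gauss-Seidel case, $F$ is a composition of $N$ elementary maps, each of which updates one component. In both cases an updated component has the form $\operatorname{val}[\sum_jp_{ij}x_j+k_i']$, where $k_i'$ absorbs the terms in $\bar w,\gamma$ and $\operatorname{val}[k_i']=0$.

For an elementary map $\Psi$, a state $i$, a set $A$ of states and a sign, consider

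$$\psi(\theta)=\pm\Psi_i(\pm\theta\mathbf 1_A),\qquad0\le\theta\le1.$$

This function is nondecreasing, and $0\le\psi(\theta)\le\theta$. By [12], each nonzero $\psi(\theta)$ is given by one of finitely many quotients of polynomials, with a nonzero numerator of degree at most $b$. Near zero, each such numerator is at least a constant times $\theta^b$ in absolute value, and the denominators are bounded. So either $\psi$ vanishes on some interval $[0,\theta_0]$, or $\psi(\theta)\ge c\theta^b$ on $[0,1]$. Choose $c,\theta_0\in(0,1]$ to serve for all of these finitely many functions.

Associate to $A$ the set of $i$ for which the second alternative holds. Let $\Gamma_\pm$ be the composition of these set maps over one iteration. If $n$ iterations comprise $r$ elementary maps, monotonicity gives

$$\pm F^n(\pm\theta\mathbf 1_A)\ge(c\theta)^{b^r}\mathbf 1_{\Gamma_\pm^nA}\quad(0\le\theta\le1),\qquad\pm F^n(\pm\theta_0\mathbf 1_A)\le\theta_0\mathbf 1_{\Gamma_\pm^nA}.\tag{4.2}$$

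Here we used $1+b+\dots+b^{r-1}\le b^r$.

Put $m=2^N$. We claim that, for every $A$, either $\Gamma_+^mA$ or $\Gamma_-^mA^c$ is the full state set. The full set is fixed by $\Gamma_\pm$, and there are only $2^N$ sets. So if the claim fails, neither orbit ever reaches the full set. Since $\theta_0\mathbf 1_A=\theta_0\mathbf e-\theta_0\mathbf 1_{A^c}$, the second inequality in (4.2) then shows that $F^n(\theta_0\mathbf 1_A)$ always has one component at most 0 and another at least $\theta_0$. This contradicts convergence.

Now let $x$ have minimum 0 and maximum $a$. Put $A=\{i:x_i\ge a/2\}$ and $\theta=\min\{a/2,1\}$, so that

$$\theta\mathbf 1_A\le x\le a\mathbf e-\theta\mathbf 1_{A^c}.$$

All components of $F^m(x)$ lie in $[0,a]$. By the claim and (4.2), either they are all at least $(c\theta)^D$, or they are all at most $a-(c\theta)^D$. This proves (4.1). Once $e_n\le2$, and as long as the error is positive, $e_n^{-(D-1)}$ increases by at least a fixed positive amount every $m$ steps. This gives the stated order.

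For rational data, take a function $\psi$ of the second kind and put $c_*=\inf_{0<\theta\le1}\psi(\theta)/\theta^b>0$. The interval $(c_*,\infty)$ is the set of $y$ such that $\psi(\theta)<y\theta^b$ for some $\theta\in(0,1]$. By global convergence, the equations $S(\bar w)=\bar w+\gamma\mathbf e$ and $\bar w_{j_0}=0$ determine $\bar w$ and $\gamma$.

The interval is therefore defined by an existential formula of degree at most $b+1$ in $O(Nb)$ variables. These are $\theta,\psi(\theta),\bar w,\gamma$ and the optimal mixed controls that certify the values of the matrix games. After elimination, the endpoint $c_*$ is a root of a nonzero integer polynomial with coefficients of $\tau(b+1)^{O(Nb)}$ bits. Cauchy's bound for nonzero roots completes the proof. ■

If all the matrix games in (1.1) have pure saddle points, then each $\psi$ is piecewise linear. The same proof, with $\theta$ in place of $\theta^b$, then gives geometric convergence. The one state with simultaneous moves in Section III is therefore indispensable.

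**Corollary 4.2.** *Fix either procedure. Consider the $N$-state games for which it is globally convergent, with $b=2$ and rational data as above with $\tau=N$. Let $t(N)$ be the largest number of iterations needed in this class to pass from $e_0\le1$ to $e_n\le1/2$. Then*

$$\log_2\log_2\log_2t(N)=(1+o(1))N.$$

**Proof.** By (4.1), $t(N)\le2^N\lceil(4/c)^D\rceil$, where $\log_2(1/c)\le2^{O(N)}$ and $D\le2^{N2^N}$. So the left side is at most $N+O(\log N)$.

The games of Section III belong to the class for large $N$, and (3.1) gives $t(N)\ge2^E$. Take $\delta$ arbitrarily small and, for the Gauss-Seidel procedure, $\kappa$ arbitrarily large. ■

## V. Conclusions

For finite games with randomized controls, global convergence of undamped relative value iteration guarantees only an algebraic rate. The worst exponent is doubly exponentially small in $N$, and the worst time to a fixed accuracy is triply exponential. This remains so for the Jacobi procedure when all stationary controls give ergodic chains. It remains so for a badly ordered Gauss-Seidel procedure under (1.3).

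The examples have transient states and many tied controls, and damping removes the effect [2]. For the Gauss-Seidel procedure under (1.3) with the restriction $m\le N$, the constant multiplying $N$ in the top exponent lies between $1/2$ and 1, and we have not determined it.
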